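\documentclass[12pt]{svproc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\Sk}{\mathrm{Sk}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\kA}{\mathsf{A}}
\newcommand{\kB}{\mathsf{B}}
\newcommand{\kF}{\mathsf{F}}

\begin{document}
\title{Small model size and proof size are independent for finite theories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A bound on countermodels does not bound the resources needed for proofs, even
when a finitely axiomatized theory has small countermodels for all formulas over
its signature. For every computable $f$ we construct such an intuitionistic
theory with countermodels of exponential size in which normal proofs need more
than $f(n)$ eigenvariables. Conversely, proofs can stay below one fixed
computable bound while countermodels exceed $f$. Our theories prove the law of
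excluded middle. The same construction determines the Lindenbaum algebras of
finitely axiomatized classical theories with the finite model property. Up to
computable isomorphism they are exactly the atomic Boolean algebras with
decidable equality and a decidable set of atoms.
\end{abstract}

\section{Introduction}

Under the Curry--Howard isomorphism, searching for a proof in intuitionistic
first-order logic amounts to synthesizing a dependently typed program. The
search can be presented as a game between Eros, the prover, and Afrodite, the
refuter \cite{Urzyczyn}, or as a run of an Arcadian automaton \cite{Arcadian}.
In both presentations the search space is infinite because new eigenvariables
keep appearing. A computable bound on their number gives a decision procedure.

Model theory offers another way to decidability, through the \emph{finite model
property} and its quantitative form, the \emph{small model property}
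\cite{McKinsey,Harrop,BGG}. Zielenkiewicz \cite{Small} proposed that the two ways
are linked. Theorem~2 of that paper states that, in an effective class with
small models of size $s$, an accepting run needs at most $(k\cdot s^v)^2$
eigenvariables, where $k$ and $v$ count the subformulas and the variables of the
input. Some further assumption is certainly needed, since the class of all
provable formulas has the small model property for trivial reasons.

The question becomes a real one when the hypothesis has its full force, that is,
for the class of \emph{all} formulas over a finitely axiomatized theory. It is
then hard to see where a long proof could come from. Suppose the theory refutes
inputs of a machine only after long computations. By compactness it has infinite
models containing unfinished computations, and every sentence true in one of
them must also have a small model. The usual encodings of machines fail this
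test, since a sentence can say that the machine never stops.

We show that even under this hypothesis neither quantity bounds the other. Let
$f$ be any computable function. Theorem~\ref{thm:long} gives a finite theory
that has countermodels of size $2^{O(n)}$ and is decidable in polynomial space,
although its theorems of length $n$ can need more than $f(n)$ eigenvariables in
normal proofs. The same holds for any other decidable measure of proofs, such as
the size of proofs with cuts. Theorem~\ref{thm:large} gives finite theories with
the small model property whose proofs obey one fixed computable bound and whose
countermodels exceed $f$. Finally, Theorem~\ref{thm:algebra} describes, up to
computable isomorphism, all Lindenbaum algebras of finite classical theories
together with the position of the finite models in them. At this level the
finite model property has no consequences beyond the evident ones.

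The closest earlier work is that of Hanf \cite{Hanf65,Hanf75} and Peretyat'kin
\cite{Peretyatkin}, who realized every computably enumerable Boolean algebra as
the Lindenbaum algebra of a finite theory. The idea of concealing a computation
from first-order sentences by means of locality is Hanf's. Those constructions
are aimed at infinite models, and we know of no version that prescribes the
finite ones or bounds their size. For finitely presented groups, Kharlampovich,
Myasnikov and Sapir \cite{KMS} showed that the analogues of proof size and
countermodel size can both be arbitrarily large. In their setting only equations
between words are required to have finite countermodels. Restrictions on
eigenvariables in intuitionistic proofs were studied in \cite{SUW}. We use the
arithmetical coding of machines due to Minsky and Conway \cite{Minsky,Conway},
indistinguishable twins in the manner of Cai, F\"urer and Immerman \cite{CFI},
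and a diagonal argument of the kind behind G\"odel's speed-up theorem
\cite{Godel}.

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:hidden} builds
theories whose models perform a computation that no fixed sentence can follow
for long. Section~\ref{sec:cost} compares models with proofs, and
Section~\ref{sec:algebra} treats Lindenbaum algebras.

\section{Preliminaries}
\label{sec:prelim}

As in \cite{Small}, the logic is intuitionistic and has neither function symbols
nor built-in equality. A \emph{theory} is a finite set of sentences over a finite
signature, and we identify it with its conjunction. Formulas are always taken
over the signature of the theory under discussion. Their length is measured in
bits. We abbreviate ``computably enumerable'' to c.e.

\subsection{Models}

We use Kripke models and their completeness theorem \cite{SU}. The \emph{size}
of a model is the number of its states plus the number of its individuals. A
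classical structure is a Kripke model with one state. For classical structures,
$(M,\bar u)\equiv_q(M',\bar u')$ means that the two tuples satisfy the same
formulas of quantifier rank at most $q$. Equivalently, Duplicator beats Spoiler
in the Ehrenfeucht--Fra\"iss\'e game with $q$ rounds.

A \emph{line} is a nonempty linear order with both endpoints in which every
point but the last has a successor and every point but the first has a
predecessor. Distances in a line are signed and lie in
$\mathbb Z\cup\{\pm\infty\}$. Two such quantities \emph{agree up to $D$} if they
are equal, or both are at least $D$, or both are at most $-D$. The following
fact is standard \cite{Rosenstein}.

\begin{lemma}
\label{lem:line}
Let $D\geq1$, and let $\bar u,\bar u'$ be tuples in two lines whose
corresponding distances agree up to $2D$. For every $v$ between the least and the
greatest entry of $\bar u$ there is $v'$ such that the distances in $\bar uv$ and
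$\bar u'v'$ agree up to $D$.
\end{lemma}
\begin{proof}
If $v$ is at distance less than $D$ from the nearest entry, copy that distance.
Otherwise $v$ lies in a gap of length at least $2D$. Put $v'$ at distance $D$
from the left end of the corresponding gap.\qed
\end{proof}

Thus Duplicator can preserve order and successor for $k$ rounds whenever the
tuples contain the endpoints and their distances agree up to $2^{k+1}$.

\subsection{The finite model property and the small model property}

\begin{definition}[finite and small model property]
A theory $T$ has the \emph{finite model property} if every formula $\varphi$
with $T\nvdash\varphi$ fails in some finite Kripke model of $T$. Then $s_T(n)$
is the least size that suffices for all such $\varphi$ of length at most $n$.
The theory has the \emph{small model property} if, in addition, $s_T$ has a
computable upper bound.
\end{definition}

For our finite theories the two properties coincide and imply decidability: one
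searches for a proof and a finite countermodel in parallel
\cite{McKinsey,Harrop,Small}.

\subsection{Proof measures}

\begin{definition}[proof measure]
A \emph{proof measure} is a function $\cost$ from formulas to
$\mathbb N\cup\{\infty\}$ that is finite exactly on provable formulas and for
which the relation $\cost(\tau)\leq k$ is decidable. Given a measure, $p_T(n)$ is
the maximum of $\cost(T\to\varphi)$ over the formulas $\varphi$ of length at most
$n$ with $T\vdash\varphi$.
\end{definition}

The least size of a proof, cuts allowed, is a proof measure. So is the least
bound on the number of eigenvariables along the branches of a normal proof, of a
winning strategy of Eros, or of an accepting run of the Arcadian automaton.
Indeed, variables that are neither eigenvariables nor free in $\tau$ can be
replaced by a single variable. With at most $k$ eigenvariables there are then
finitely many positions up to renaming, and the winning ones are computed as a
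least fixed point. The minimum of finitely many proof measures is again a proof
measure, so our lower bound applies to all of these at once.

\section{Finite theories and hidden runs}
\label{sec:hidden}

In this section we turn an arithmetical iteration into a theory. We first
describe the models of the theory, and then show that a sentence sees only an
initial part of the iteration. At the end we pass from classical to
intuitionistic logic.

\subsection{Construction of the theory}

\paragraph*{Systems.}
A \emph{system} $\Sigma$ consists of integers $m\geq2$ and $x_0\geq1$ and, for
$e\in\{0,1\}$ and $r\in\mathbb Z/m$, integers $a_{e,r}\geq m$ and $b_{e,r}\geq0$
with $a_{e,r}+b_{e,r}>m$. For an integer $x\geq1$ put
\[
 g_e(x)=\frac{a_{e,r}\,x+b_{e,r}}{m},\qquad\text{where } r=x\bmod m.
\]
Note that $g_e(x)>x$. The letter $e$ is \emph{allowed at} $x$ if $g_e(x)$ is an
integer. A third letter $\sharp$ is allowed at $x$ if $m$ divides $x$.

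A \emph{run} is a finite or infinite word $e_0e_1\ldots$ in which $e_i$ is
allowed at the \emph{value} $x_i$, where $x_{i+1}=g_{e_i}(x_i)$, and in which
nothing follows $\sharp$. It is \emph{terminating} if it ends with $\sharp$, and
\emph{complete} if it is terminating or infinite. A finite run need not extend
to a complete one.

\paragraph*{The idea.}
A model will be the picture of a counter program that iterates the maps $g_e$.
Given $x$, the program first computes all $2m$ candidates for the next value. It
then rotates them $x$ times, so that the two candidates belonging to the residue
of $x$ arrive at position $0$. One of these two is passed on. The program has the
same shape for every $x$. When $x$ is large, a sentence can neither tell the
candidates apart nor follow them through the rotation.

\paragraph*{Axioms.}
We begin with a classical theory $T^0_\Sigma$ with equality. Unary predicates
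divide the universe into \emph{moments}, \emph{registers} and \emph{cells}. Each
relation holds only where the axioms below indicate.
\begin{enumerate}
\item The moments form a line. An equivalence relation divides it into intervals
called \emph{stages}. Each stage has a first and a last moment, and these are
distinct. Each stage has one of the \emph{kinds} $\kA,\kB,\kF$. Every stage $\kA$
is immediately followed by a stage $\kB$, and every stage $\kB$ is immediately
preceded by a stage $\kA$. The last stage has kind $\kF$ and no other does.
\item Each register belongs to one moment and has one \emph{label}. A moment of
kind $\kA$ has one register with each of the labels $Z$, $Y$, $R_{e,r}$. A moment
of kind $\kB$ has one register $Y$ and, for each $r\in\mathbb Z/m$, two
registers labelled $R_r$, called \emph{twins}. A moment of kind $\kF$ has one
register $Z$.
\item Each cell belongs to one register. The cells of a register form a line,
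unless there are none. Their number, an element of $\mathbb N\cup\{\infty\}$, is
the \emph{size} of the register.
\item The \emph{links} form a partial injection from the registers of each
moment to those of the next one, as listed in Figure~\ref{fig:links}. At the last
moment of a stage $\kB$ exactly one twin $R_0$ has an outgoing link. We call it
\emph{selected}.
\item For a link from $\rho$ to $\rho'$ with increment $d\geq0$, a binary
relation on cells is an order isomorphism from $\rho$ onto an initial segment of
$\rho'$ that omits exactly $d$ cells. If $d<0$, it is an isomorphism between
$\rho'$ and an initial segment of $\rho$ that omits exactly $-d$ cells.
\item The following sizes are \emph{prescribed}. At the very first moment $Z$
has size $mx_0$. At the first moment of a stage $\kA$, the register $Y$ is empty
and $R_{e,r}$ has size $b_{e,r}$. At the last moment of a stage $\kA$ or $\kF$,
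the register $Z$ is empty. At the last moment of a stage $\kB$, the register $Y$
is empty.
\end{enumerate}
These are finitely many first-order sentences, computable from $\Sigma$.

\begin{figure}[htb]
\centering
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{l@{\quad}l@{\quad}c}
\hline
consecutive moments & links & increment\\ \hline
within $\kA$ & $Z\to Z$ & $-m$\\
 & $Y\to Y$ & $1$\\
 & $R_{e,r}\to R_{e,r}$ & $a_{e,r}-1$\\ \hline
from $\kA$ to $\kB$ & $Y\to Y$ & $0$\\
 & $R_{0,r},R_{1,r}\to$ the two twins $R_r$ & $0$\\ \hline
within $\kB$ & $Y\to Y$ & $-1$\\
 & the twins $R_{r+1}\to$ the twins $R_r$ & $1$\\ \hline
from $\kB$ to $\kA$ or $\kF$ & the selected twin $R_0\to Z$ & $0$\\ \hline
within $\kF$ & $Z\to Z$ & $-m^2$\\ \hline
\end{tabular}
\caption{Links between registers}
\label{fig:links}
\end{figure}

\paragraph*{Notation.}
A \emph{step} of a stage is a pair of consecutive moments in it. A \emph{phase}
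is a stage $\kA$ together with the following stage $\kB$. A \emph{block} is a
phase or the stage $\kF$. The blocks form a line. A \emph{lifeline} is a
connected component of the graph of links on registers. The \emph{skeleton}
$\Sk(M)$ of a model $M$ is its substructure of moments and registers.

\subsection{Models and their runs}

No increment within a stage is zero. This takes the place of an induction
scheme, which a finite theory cannot contain: a register can be small only if the
reason is nearby.

\begin{lemma}
\label{lem:small}
A register of finite size $s$ is joined by at most $s+1$ links to a register of
prescribed size.
\end{lemma}
\begin{proof}
From a register $Z$, or a register $Y$ in a stage $\kB$, follow the links
forwards towards the end of the stage. From any other register follow them
backwards towards the beginning of the phase. Each link decreases the size,
except possibly one link between $\kA$ and $\kB$. So the walk arrives after at
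most $s+1$ links, and the size there is prescribed.\qed
\end{proof}

The \emph{value} of a block is the size of $Z$ at its first moment, divided by
$m$.

\begin{proposition}
\label{prop:models}
In a model of $T^0_\Sigma$ the blocks of finite value form an initial segment
and correspond to the letters of a complete run, with the same values. All other
blocks have only infinite stages. Every complete run arises from a model. A model
is finite exactly when its run terminates. Its size is then at least the length
of the run and at most $O(x^3)$, where $x$ is the last value.
\end{proposition}
\begin{proof}
Consider a phase of finite value $x$. The register $Z$ loses $m$ cells at each
step of the stage $\kA$ and ends empty. Hence $x$ is a positive integer and the
stage has $x$ steps. Then $Y$ reaches size $x$, so the stage $\kB$ has $x$ steps
too. The selected twin therefore lies on the lifeline of $R_{e,r}$ for
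$r=x\bmod m$ and a unique $e$. We call $e$ the letter of the phase. The size of
the selected twin is
\[
 b_{e,r}+(a_{e,r}-1)x+x=m\,g_e(x),
\]
so the next block has value $g_e(x)$. Similarly, if the block $\kF$ has finite
value $x$, then $m$ divides $x$ and the block has $x/m$ steps. Its letter is
$\sharp$. Finite values are integers in both cases. So, starting from the first
block, we read off a complete run.

A block with a finite stage has finite value. For the kinds $\kA$ and $\kF$ this
is immediate. If a stage $\kB$ is finite, then $Y$ is finite at its beginning,
and following $Y$ backwards shows that the preceding stage $\kA$ is finite.

Now take a block of finite value other than the first one. The twin selected
just before it is finite. Following it backwards shows that the preceding phase
has finite stages. That phase has a smaller positive integer value, because
$g_e(x)>x$. So a block of finite value has finitely many predecessors and is one
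of the blocks of the run.

The calculation above also constructs a finite model for each terminating run. A
block of value $x$ has $O(x^2)$ elements and the values increase, which gives the
bound on the size.

For an infinite run, take its phases and append a sequence of blocks of order
type $\omega^*$, ending with $\kF$. Give each new stage the order type
$\omega+\omega^*$, and insert registers and links according to
Figure~\ref{fig:links}. Each new lifeline contains at most one register of
prescribed size. If it contains one, the increments determine finite sizes along
it, growing away from that register. If not, give each of its registers the order
type $\omega+\omega^*$. Deleting finitely many top cells does not change this
type, so axiom~5 can be satisfied.\qed
\end{proof}

For a finite run $w$, let $\theta_w$ be the sentence that describes the skeleton
of the first $|w|$ blocks, including the selected twins, as dictated by $w$. It
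holds exactly in the models whose run begins with $w$. For fixed $\Sigma$ it can
be written down in time polynomial in the sum of the values of $w$.

\subsection{What a sentence can see}

\paragraph*{Skeletons.}
In the skeleton of a single stage we name some elements by constants: the first
and the last moment, all registers of the first moment, and those registers of
the last moment that have an outgoing link. The twins at the beginning of a stage
$\kB$ are named after the registers $R_{e,r}$ linked to them.

\begin{lemma}
\label{lem:stage}
Let $S,S'$ be skeletons of stages of the same kind, and let $\bar u,\bar u'$ be
tuples that begin with the named elements. Suppose that corresponding entries
have the same sort and label, and that the distances between their moments agree
up to $2^{k+1}$. Suppose also that two registers of $\bar u$ whose moments are
less than $2^{k+1}$ apart share a lifeline exactly when their counterparts do.
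Then $(S,\bar u)\equiv_k(S',\bar u')$. In particular, any two stages of the same
kind with at least $2^{k+1}$ steps have $\equiv_k$-equivalent skeletons.
\end{lemma}
\begin{proof}
For $k=0$ the conditions give a partial isomorphism. Let $k>0$. We show that
Duplicator can restore them with $k-1$ in place of $k$. The moment of Spoiler's
element is answered by Lemma~\ref{lem:line}. If the element is a register, its
label then determines the answer, unless it is a twin $\rho$.

Call a register $R_r$ and a register $R_{r-d}$ lying $d$ moments later
\emph{parallel}, for $d\in\mathbb Z$. The registers parallel to $\rho$ lie on
exactly two lifelines, and no other register of the stage shares a lifeline with
$\rho$. Let $U$ consist of the entries of $\bar u$ that are parallel to $\rho$ and
less than $2^k$ moments away from it. If $U$ is empty, either twin is a correct
answer. Otherwise fix $\sigma\in U$, with counterpart $\sigma'$. Choose the twin
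that shares a lifeline with $\sigma'$ if and only if $\rho$ shares one with
$\sigma$. Any other member of $U$ is less than $2^{k+1}$ moments away from
$\sigma$. Since there are only two lifelines, the choice is correct for that
member as well.\qed
\end{proof}

Different stages are related only by the order and by links between named
registers of adjacent stages. Strategies can therefore be composed. Suppose
Duplicator can play $k$ rounds on the two lines of blocks, preserving order and
successor, so that matched blocks have stagewise $\equiv_k$-equivalent skeletons.
Then she wins $k$ rounds on the whole skeletons, by playing a separate game in
each pair of matched stages. The same holds with parameters.

\paragraph*{Cells.}
Along a lifeline the increments are first nonnegative and then nonpositive. Hence
the maps of axiom~5 embed any finitely many registers of a lifeline as initial
segments of a single one. This defines the distance between any two cells on a
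lifeline.

Let $K$ bound the absolute values of all increments, and put $D_j=K4^j$. Tuples
$\bar u$ and $\bar u'$ in two models are \emph{$j$-aligned} if they have cells in
the same positions and the following distances agree up to $D_j$ with their
counterparts:
\begin{itemize}
\item from each cell of the tuple to the bottom and the top cell of its register;
\item between two cells of the tuple whose registers are joined by at most $2^j$
links.
\end{itemize}
We write $\hat u$ for $\bar u$ with every cell replaced by its register.

\begin{lemma}
\label{lem:cells}
There is a constant $c$, computable from $\Sigma$, with the following property.
If $M,M'$ are models of $T^0_\Sigma$, the tuples $\bar u,\bar u'$ are
$q$-aligned, and $(\Sk(M),\hat u)\equiv_{c(q+1)}(\Sk(M'),\hat u')$, then
$(M,\bar u)\equiv_q(M',\bar u')$.
\end{lemma}
\begin{proof}
Increments and prescribed sizes are described in the skeleton by fixed formulas.
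Consider a path of at most $D_q+1$ links with given directions and increments. By
repeated halving, the statement that such a path joins two registers has
quantifier rank $O(q)$. By Lemma~\ref{lem:small}, for $s\leq D_q$ the statement
that a register has size $s$ is then also expressed in the skeleton with rank
$O(q)$, by the same formula in all models. Let $\ell=O(q)$ bound these ranks, and
choose $c$ so that $c(q+1)\geq\ell+q$.

With $j$ rounds left, Duplicator keeps the tuples $j$-aligned and their images in
the skeletons $\equiv_{\ell+j}$-equivalent. For $j=0$ this gives a partial
isomorphism. Moments and registers are answered in the game on skeletons.

Suppose Spoiler picks a cell $v$ of a register $\rho$. Let $\rho'$ be the answer
to $\rho$ in the game on skeletons. The sizes of $\rho$ and $\rho'$ agree up to
$D_q+1$. Let $U$ be the set of previously chosen cells whose registers are within
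$2^{j-1}$ links of $\rho$. Their counterparts are exactly the previously chosen
cells within $2^{j-1}$ links of $\rho'$, and the connecting paths have the same
increments.

Consider the cells of $U$ together with the bottom and the top of $\rho$. Any two
cells of $U$ are within $2^j$ links of each other, so their distance agrees with
its counterpart up to $D_j$. The same holds for distances from the bottom, which
is common to the whole lifeline. The distance from a cell of $U$ to the top of
$\rho$ is its distance to the top of its own register plus an integer of absolute
value at most $K2^{j-1}$. This integer is the same in both models. So all the
distances agree up to
\[
 D_j-K2^{j-1}\geq 2D_{j-1}.
\]
Lemma~\ref{lem:line} provides an answer $v'$. It lies between the bottom and the
top of $\rho'$, so it is a cell of $\rho'$. The extended tuples are
$(j-1)$-aligned.\qed
\end{proof}

\begin{proposition}
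\label{prop:local}
There is a constant $c'$, computable from $\Sigma$, such that the following holds
for every $q$ and $N=2^{c'(q+1)}$. Suppose the runs of two models have the same
letters at values below $N$, and the numbers of their remaining letters agree up
to $N$. Then the models are $\equiv_q$-equivalent. This applies in particular if
the runs have the same first $2N$ letters.
\end{proposition}
\begin{proof}
Put $k=c(q+1)$ and choose $c'$ so that $N\geq m2^{k+2}$. The blocks of value below
$N$ have isomorphic skeletons in the two models, and Duplicator matches them in
order. The remaining blocks, if any, form two lines whose sizes agree up to $N$.
She plays on these by Lemma~\ref{lem:line}, matching endpoints with endpoints.
All their stages have at least $N/m$ steps, so Lemma~\ref{lem:stage} applies.
Hence the skeletons are $\equiv_k$-equivalent, and Lemma~\ref{lem:cells} gives the
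claim. For the last sentence, note that fewer than $N$ letters are played at
values below $N$.\qed
\end{proof}

\subsection{Excluded middle}

We now define the intuitionistic theory $T_\Sigma$. Take the axioms of
$T^0_\Sigma$ together with the formulas that define the following: successor on
moments and on cells, the first and last moment of the model and of a stage,
nonempty registers, and bottom and top cells. Introduce a predicate for each of
their subformulas. The defining axioms of these predicates, and then the original
axioms, can be written as $\forall\exists$-sentences. Replace equality by a binary
predicate with the congruence axioms. Finally, add
$\forall\bar X\,(Q(\bar X)\lor\neg Q(\bar X))$ for every predicate $Q$.

The resulting theory $T_\Sigma$ is finite. We consider its classical models modulo
the congruence. They are the definitional expansions of the models of
$T^0_\Sigma$, so Propositions~\ref{prop:models} and~\ref{prop:local} remain true,
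with a larger $c'$.

\begin{proposition}
\label{prop:classical}
Every embedding between classical models of $T_\Sigma$ is elementary. In a Kripke
model of $T_\Sigma$ every state is a classical model of $T_\Sigma$, and forcing
coincides with classical truth at that state. Hence $T_\Sigma$ has the same
intuitionistic and classical consequences.
\end{proposition}
\begin{proof}
Let $M\subseteq M'$ be classical models. By the choice of predicates, $M$ contains
the first and last moment of $M'$. It is also closed in $M'$ under taking
neighbours of moments and cells, ends of stages, registers of a moment, linked
registers and cells, and bottom and top cells. So distances between moments,
between blocks, and between cells on a lifeline are the same in $M$ and $M'$. So
are the lifelines of registers of $M$ and the blocks of finite value.

Fix a tuple $\bar u$ in $M$ and a number $k$. Call a block of $M'$ \emph{special}
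if it is the first or the last one, contains an entry of $\bar u$, or has a stage
with fewer than $2^{k+1}$ steps. There are finitely many special blocks, and each
of them extends a block of $M$. Duplicator matches it with that block, and
Lemma~\ref{lem:stage} applies to their stages with the parameters. She plays on
the lines of blocks by Lemma~\ref{lem:line}, with the special blocks marked. All
other blocks are phases with long stages, and their skeletons are equivalent.
Thus $(\Sk(M),\hat u)\equiv_k(\Sk(M'),\hat u)$ for every $k$. The tuple $\bar u$
in $M$ is $q$-aligned with itself in $M'$ for every $q$. By
Lemma~\ref{lem:cells} the embedding is elementary.

In a Kripke model of $T_\Sigma$ all atoms are decidable. So quantifier-free
formulas are evaluated classically, and the inclusions between states are
embeddings. The axioms have the form $\forall\exists$, so every state satisfies
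them classically. The inclusions are therefore elementary. Induction on formulas
now shows that forcing is classical truth, with elementarity used for $\to$ and
$\forall$. The last claim follows from completeness.\qed
\end{proof}

\section{Small model size and the cost of proofs}
\label{sec:cost}

Here we choose the systems. A long computation that ends in rejection will
produce long proofs and no models. A long computation that ends in acceptance
will produce large models and no long proofs.

\subsection{Machines as systems}
\label{sec:machines}

A \emph{counter machine} has at least two states and starts with empty counters.
Each state carries one instruction: increment a counter, test a counter for zero
and decrement it if it is positive, choose between two next states, accept, or
reject. Deterministic counter machines compute all partial computable functions
\cite{Minsky}.

Assign distinct primes $\pi_z$ to the states $z$ and $\pi_i$ to the counters, and
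let $m$ be their product. The configuration with state $z$ and counter values
$n_i$, reached at time $t$, is coded by
\[
 x=(m+1)^t\,\pi_z\prod_i\pi_i^{n_i}.
\]
Let $x_0$ code the initial configuration. A code is never divisible by $m$. Its
residue modulo $m$ determines the state and the set of empty counters. A
transition multiplies the code by a fraction $\lambda=(m+1)u/v$, where $v$ divides
both $m$ and the code. So $\lambda>1$, and we realize the transition by
$a_{e,r}=m\lambda$ and $b_{e,r}=0$. A choice uses both letters, and any other
transition uses the letter $0$. In an accepting state the letter $0$ multiplies
the value by $m$, after which $\sharp$ is allowed. All remaining pairs $(e,r)$ are
disabled by putting $a_{e,r}=m$ and $b_{e,r}=1$.

The complete runs of this system correspond bijectively to the computations that
are infinite or accepting. The terminating runs correspond to the accepting
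computations.

We also use the system \emph{with idling}, in which $a_{0,0}=m$ and
$b_{0,0}=m^2$. After acceptance it may make any number of steps $x\mapsto x+m$
before $\sharp$, or continue them forever.

\paragraph*{The theories $T_P$.}
Let $P$ be a deterministic counter program with an input $n$. Consider the
machine that starts with $n=0$ and repeats the following loop. It chooses either
to increment $n$, or to accept, or to leave the loop and run $P$ on $n$. Let $T_P$
be the theory of its system with idling. Let $w_n$ be the finite run that
increments $n$ times and then starts $P$, and put $\varphi_n=\neg\theta_{w_n}$.
All these objects are computable from $P$ and $n$.

\begin{proposition}
\label{prop:TP}
\leavevmode
\begin{enumerate}
\item $T_P\vdash\varphi_n$ if and only if $P$ rejects $n$.
\item If $P$ halts on all inputs, then $T_P$ has the small model property.
\item If $P$ rejects all inputs, then $s_{T_P}(n)=2^{O(n)}$, with one-state
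countermodels, and provability from $T_P$ is decidable in polynomial space.
\end{enumerate}
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:classical} we may argue classically. By taking universal
closures we may consider sentences only.

(1) The run $w_n$ extends to a complete run unless $P$ rejects $n$. Apply
Proposition~\ref{prop:models}.

(2) Every finite prefix of a complete run extends to a terminating run. By
Proposition~\ref{prop:local}, every model is therefore $\equiv_q$-equivalent to a
finite one, for each $q$.

(3) Let a sentence of rank $q$ fail in a model with run $\gamma$. Take $N$ from
Proposition~\ref{prop:local}, and let $w$ be the part of $\gamma$ played at values
below $N$. If $w=\gamma$, the model has size $O(N^3)$.

Otherwise the value reached after $w$ is $O(N)$. The run $\gamma$ is complete, so
it never starts $P$. After $w$ the machine is thus still in the loop or has
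accepted. Hence the shortest terminating continuation of $w$ has length bounded
by a constant. It is no longer than the continuation in $\gamma$. By inserting at
most $N$ idle steps before $\sharp$ we make the two lengths agree up to $N$. The
new run has last value $O(N)$. Its model has size $O(N^3)=2^{O(q)}$ and refutes
the sentence by Proposition~\ref{prop:local}.

To decide provability it thus suffices to check the models of terminating runs
with last value $O(N)$. Values grow geometrically before acceptance. So such a run
is given by $O(q)$ letters and the number of idle steps, written in binary. An
element of its model is given by $O(q)$ bits, which specify a block, a moment, a
register and a position in the register. The relations of $T^0_\Sigma$ are
computed from these data in polynomial time. We can therefore evaluate the
sentence in all these models, one after another, in polynomial space.\qed
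\end{proof}

\subsection{Small models and long proofs}

Fix a proof measure and a computable function $f$, which we may assume to be
nondecreasing. Let $\ell_n$ be the greatest length of
$\varphi_0,\ldots,\varphi_n$. These numbers depend computably on $P$ and tend to
infinity.

By the recursion theorem there is a program $P$ that acts on input $n$ as follows.
It computes $T_P$, $\varphi_n$ and $\ell_{n+1}$ from its own code and decides
whether
\begin{equation}
\label{eq:cheap}
 \cost(T_P\to\varphi_n)\leq f(\ell_{n+1}).
\end{equation}
If so, it runs forever. Otherwise it rejects.

If (\ref{eq:cheap}) held, then $\varphi_n$ would be provable from $T_P$ although
$P$ does not reject $n$. This contradicts Proposition~\ref{prop:TP}(1). So
(\ref{eq:cheap}) always fails and $P$ rejects all inputs. In particular every
$\varphi_n$ is provable and Proposition~\ref{prop:TP}(3) applies. Given
$\ell\geq\ell_0$, choose $n$ with $\ell_n\leq\ell<\ell_{n+1}$. Then
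\[
 p_{T_P}(\ell)\geq\cost(T_P\to\varphi_n)>f(\ell_{n+1})\geq f(\ell).
\]
We have obtained our first result.

\begin{theorem}
\label{thm:long}
For every proof measure and every computable $f$ there is a finite theory $T$,
proving the law of excluded middle, such that $s_T(n)=2^{O(n)}$, provability from
$T$ is decidable in polynomial space, and $p_T(n)>f(n)$ for almost all $n$.
\end{theorem}

The class of all formulas $T\to\varphi$ is effective in the sense of
\cite{Small}: a finite model satisfies all of them exactly when none of its states
forces $T$. For this class the bound in Theorem~2 of \cite{Small} is
$2^{O(n^2)}$. Theorem~\ref{thm:long} shows that the bound fails. It also shows
that no other computable function of the length of the formula and the small model
size can replace it, even with constants that depend on the theory.

\subsection{Short proofs and large models}

Now consider programs $P$ without the instruction to reject. We do not assume that
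they halt. Every finite run then extends to a complete one.

For these programs, provability from $T_P$ is decidable uniformly in $P$. Given a
sentence $\varphi$, compute $N$ from its rank as in Proposition~\ref{prop:local}.
List the runs $w$ that have $2N$ letters or are shorter and terminating. Every
model satisfies one of the sentences $\theta_w$. Each $\theta_w$ is consistent
with $T_P$ and implies either $\varphi$ or $\neg\varphi$ over $T_P$, and a search
for proofs tells us which. The sentence $\varphi$ is provable exactly when all of
them imply it.

Let $h(n)$ be the maximum of $p_{T_P}(n)$ over all such programs with code of
length at most $n$. By the previous paragraph $h$ is computable. For each of these
programs $p_{T_P}(n)\leq h(n)$ for almost all $n$.

Given a nondecreasing computable $f$, use the recursion theorem to choose such a
program $P$ that, on input $n$, makes more than $f(\ell_{n+1})$ steps and accepts.
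Then $T_P$ has the small model property by Proposition~\ref{prop:TP}(2), and no
$\varphi_n$ is provable. By Proposition~\ref{prop:classical}, a finite
countermodel to $\varphi_n$ has a state that is a classical model of $T_P$ and
$\theta_{w_n}$. Its run contains the whole computation of $P$ on $n$, so it has
more than $f(\ell_{n+1})$ elements. As before, $s_{T_P}(\ell)>f(\ell)$ for all
$\ell\geq\ell_0$. This establishes the converse separation.

\begin{theorem}
\label{thm:large}
For every proof measure there is a computable function $h$ with the following
property. For every computable $f$ there is a finite theory $T$ with the small
model property, proving the law of excluded middle, such that $p_T(n)\leq h(n)$
and $s_T(n)>f(n)$ for almost all $n$.
\end{theorem}

\begin{corollary}
No computable function bounds the time complexity of all finite theories with the
finite model property.
\end{corollary}
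\begin{proof}
Let $P$ decide a set $L\subseteq\mathbb N$. By Proposition~\ref{prop:TP}, the
theory $T_P$ has the finite model property, and $n\notin L$ exactly when
$T_P\vdash\varphi_n$. The sentence $\varphi_n$ is computed in time $2^{O(n)}$. A
common computable bound for the theories $T_P$ would thus give one for all
decidable sets, which is impossible.\qed
\end{proof}

\section{Finite model property and Lindenbaum algebras}
\label{sec:algebra}

The \emph{Lindenbaum algebra} of a classical theory is the Boolean algebra of its
sentences modulo provable equivalence. In this section we determine which algebras
arise from finite theories, and where the finite models can lie in them.

\paragraph*{Necessary conditions.}
We consider Boolean algebras whose elements have names on which the operations are
computable. Such an algebra is \emph{c.e.} if equality of the named elements is
c.e. A set of elements is c.e.\ if it is named by a c.e.\ set. An isomorphism is
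\emph{computable} if a computable map on names induces it. Between c.e.\ algebras
its inverse is then computable too, by search.

The Lindenbaum algebra of a finite theory is c.e. Each finite model is described by
a sentence, and this sentence is an atom of the algebra. We call such atoms
\emph{finite}. They form a c.e.\ set, because the finite models of a finite theory
can be enumerated. We now show that there is no further restriction.

\paragraph*{Construction.}
Let $\mathfrak B$ be a c.e.\ Boolean algebra and $\mathcal A$ a c.e.\ set of its
atoms. By Stone duality, $\mathfrak B$ is computably isomorphic to the algebra of
clopen subsets of a space
\[
 \mathcal C=2^\omega\setminus\bigcup_{\sigma\in W}[\sigma],
\]
where $W$ is a c.e.\ set of binary strings and $[\sigma]$ is the set of infinite
extensions of $\sigma$. The set $\mathcal A$ is given by an enumeration of clopen
sets $U\subseteq2^\omega$, each containing exactly one point of $\mathcal C$.

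Consider a counter machine that keeps a string $\sigma$, initially empty. In round
$j$ it runs both enumerations for $j$ steps and applies the first of the following
rules that fits.
\begin{enumerate}
\item If a prefix of $\sigma$ has appeared in $W$, reject.
\item If $[\sigma]\subseteq U$ for an enumerated set $U$, continue enumerating $W$
until the cylinders found cover either $[\sigma]$ or $U\setminus[\sigma]$. Reject
in the first case and accept in the second.
\item Otherwise choose a bit and append it to $\sigma$.
\end{enumerate}
In rule~2 exactly one of the two sets misses $\mathcal C$, and by compactness this
is discovered. So every round is finite. The machine makes no choices outside
rule~3. Let $T$ be the theory of its system without idling.

To a point of $\mathcal C$ assign the computation that chooses the bits of that
point. This computation never rejects. It accepts exactly when the point lies in
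one of the sets $U$. Conversely, an infinite computation chooses the bits of a
point of $\mathcal C$, and an accepting computation ends with a string $\sigma$
that has exactly one extension in $\mathcal C$. We thus have a bijection from
$\mathcal C$ onto the set of complete runs. Under it, the points given by
$\mathcal A$ correspond to the terminating runs.

The first $k$ letters of the run are computed from the first $k$ bits of the
point. So the bijection is continuous for the prefix topology on runs, and it is a
homeomorphism because $\mathcal C$ is compact.

By Propositions~\ref{prop:models} and~\ref{prop:local}, the sentences modulo $T$
correspond exactly to the clopen sets of complete runs, and the finite atoms
correspond to the terminating runs. Given a sentence, a search for proofs finds an
equivalent finite disjunction of sentences $\theta_w$. From it we compute the
corresponding clopen subset of $\mathcal C$. The isomorphism is therefore
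computable.

\paragraph*{The finite model property.}
Suppose a finite classical theory has the finite model property. Then every nonzero
element lies above a finite atom, so the algebra is atomic. Equality is decidable.
A nonzero element is an atom exactly when it equals the first finite atom found
below it, so the set of atoms is decidable too.

Conversely, let $\mathfrak B$ be atomic, with decidable equality and a decidable
set of atoms. Apply the construction with $\mathcal A$ the set of all atoms. Every
consistent sentence then lies above a finite atom, and so has a finite model. This
completes the classification.

\begin{theorem}
\label{thm:algebra}
A Boolean algebra $\mathfrak B$ with a subset $\mathcal A$ is computably isomorphic
to the Lindenbaum algebra of a finite classical theory with its set of finite
atoms if and only if $\mathfrak B$ is c.e.\ and $\mathcal A$ is a c.e.\ set of
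atoms. Up to computable isomorphism, the Lindenbaum algebras of finite classical
theories with the finite model property are exactly the atomic Boolean algebras
with decidable equality and a decidable set of atoms. In both statements the theory
can be chosen to have the same intuitionistic and classical consequences.
\end{theorem}

For $\mathcal A=\emptyset$ the first statement is the theorem of Hanf and
Peretyat'kin \cite{Hanf75,Peretyatkin}. The new part is the control over the finite
models.

\section{Conclusion}

The small model property makes a finite theory decidable, so some computable
function does bound the eigenvariables in its games and automata. That function
cannot be obtained from a bound on the small models. A prover that stops creating
eigenvariables at a computable limit depending only on the length of the formula
and the small model size is incomplete for some finite theory with exponential
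countermodels. By Theorem~\ref{thm:large}, a model finder guided by the size of
proofs fails in the same way.

Three questions remain. We have not estimated the function $h$ of
Theorem~\ref{thm:large}. Our lower bound needs a decidable measure, so it says
nothing about the number of reusable variable names in proofs with cuts, the
resource studied in \cite{HHM}. Finally, our theories contain arbitrarily long
chains, and a short sentence can force such a chain to be exponentially long. We do
not know whether a polynomial bound on the countermodels of all formulas over a
finite theory forces its proofs to be short.

\end{document}
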